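# A ONE-ESTIMATE PROOF OF THE CONVERGENCE OF PROJECTED OVERRELAXATION FOR POSITIVE DEFINITE QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Throughout, $A=(a_{ij})$ is a real $n\times n$ matrix which is symmetric and positive definite, and $b\in\mathbb R^n$. Inequalities between vectors hold componentwise, and $\|z\|_A^2=z^TAz$. The problem to be solved is:

**Problem 1**

Determine $x,y\in\mathbb R^n$ satisfying

$$y=Ax-b,\qquad x\ge0,\qquad y\ge0,\qquad x^Ty=0. \tag{1.1}$$

Cryer [3, Theorem 3.1] proved that S.O.R. (systematic overrelaxation), with negative components replaced by zero as they arise, converges to the solution of Problem 1 for every nonnegative starting vector and every relaxation parameter $0<\omega<2$. Our purpose is to give a simpler proof of this theorem.

The earlier proofs known to us have two stages. The first shows that each sweep decreases a quadratic energy. The second shows that the energy cannot stall above its minimum, in one of two ways:

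(i) A convergent subsequence is extracted and its limit is shown to be the solution (Cryer [3], Mangasarian [8], and, for $\omega=1$, Gräser and Kornhuber [6]).

(ii) A second estimate bounds the remaining error by the length of the last step, and is combined with the first (Céa and Glowinski [1], Glowinski [5, Chapter V]). The shortest versions we know, and the closest to the present note, are those of Yuan, Zheng, Shen, and Ghanem [13, Theorems 1 and 4] and, for $\omega=1$, Gladin and Ibodova [4, Appendix A]. They compare the new iterate first with the old iterate and then with the solution, and obtain geometric convergence.

We dispense with the second stage. The new iterate is compared with a single point, lying between the old iterate and the solution. After one square is completed, the calculation which used to show that the energy decreases shows that its excess over the minimum shrinks by a fixed factor. Neither limit points nor a bound for the error in terms of the step are needed, and we do not have to prove beforehand that the steps tend to zero.

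Section 2 recalls why Problem 1 has exactly one solution, and Section 3 proves Cryer's theorem. Neither relies on any of the references. Section 4, which is not needed for the theorem, identifies the factor as the exact worst-case energy factor of unconstrained S.O.R.

### ACKNOWLEDGEMENT

Several ingredients are borrowed. Writing a sweep as a complementarity problem is standard (Cottle, Pang, and Stone [2, Chapter 5]), and the matrix identity in (3.4) belongs to the classical theory of S.O.R. (Ostrowski [10]). Comparison with a point between the iterate and the solution is used for gradient methods by Nesterov [9]. Related weighted inequalities occur in Lessard, Recht, and Packard [7] and Park [11, (3.22a)]. What we contribute is the use of this comparison to prove Cryer's theorem in one stage.

## 2. EXISTENCE AND UNIQUENESS

Problem 1 is the optimality condition for a quadratic program:

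**Problem 2**

Minimize $G(u)=u^TAu-2b^Tu$ over all $u\ge0$.

**Theorem 2.1**

Problem 1 has exactly one solution $\{x,y\}$. For every $u\ge0$, the excess energy $E(u)=G(u)-G(x)$ satisfies

$$E(u)=\|u-x\|_A^2+2y^T(u-x)\ \ge\ \|u-x\|_A^2. \tag{2.1}$$

**Proof:** Since $G$ is continuous and tends to infinity with $\|u\|_A$, Problem 2 has a solution $x$. Put $y=Ax-b$. At $x$ the derivative $\partial G/\partial u_i=2y_i$ is nonnegative, and it vanishes if $x_i>0$. Thus (1.1) holds.

For any solution of (1.1), the equality in (2.1) follows by expanding $G$, and the inequality from $y^T(u-x)=y^Tu\ge0$. Hence $x$ is the only minimizer in Problem 2, which proves uniqueness. ∎

## 3. CONVERGENCE OF PROJECTED S.O.R.

The method of [3] is as follows.

**Algorithm 1**

Given $x^{(0)}\ge0$ and $0<\omega<2$, compute for $k=0,1,\dots$, and for $i=1,\dots,n$ in turn,

$$r_i^{(k+1)}=b_i-\sum_{j<i}a_{ij}x_j^{(k+1)}-\sum_{j\ge i}a_{ij}x_j^{(k)}, \tag{3.1}$$

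$$x_i^{(k+1)}=\max\{0,\ x_i^{(k)}+\omega r_i^{(k+1)}/a_{ii}\}, \tag{3.2}$$

$$y_i^{(k+1)}=-r_i^{(k+1)}+a_{ii}\,(x_i^{(k+1)}-x_i^{(k)}). \tag{3.3}$$

**Theorem 3.1**

For every $x^{(0)}\ge0$ and $0<\omega<2$, Algorithm 1 gives $x^{(k)}\to x$ and $y^{(k)}\to y$, where $\{x,y\}$ solves Problem 1. Moreover, $E(x^{(k+1)})\le qE(x^{(k)})$ for all $k$, with a constant $q\in[0,1)$ depending only on $A$ and $\omega$.

**Proof:** Write $A=D+U+U^T$, with $D$ diagonal and $U$ strictly upper triangular, and set

$$N=(1/\omega-1)D-U,\qquad P=A+N+N^T=(2/\omega-1)D. \tag{3.4}$$

Both $P$ and $A$ are positive definite. We may therefore take $q\in[0,1)$ so close to $1$ that, with $t=1-q$,

$$qA-t\,N^TP^{-1}N\quad\text{is positive semidefinite.} \tag{3.5}$$

Let $u=x^{(k)}$, $u'=x^{(k+1)}$, and

$$w=Au'-b+N(u'-u).$$

With $s_i=u_i+\omega r_i^{(k+1)}/a_{ii}$, equation (3.1) gives $w_i=a_{ii}(u_i'-s_i)/\omega$, while (3.2) reads $u_i'=\max\{0,s_i\}$. Hence $w\ge0$ and $w^Tu'=0$.

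Put $e=u-x$, $e'=u'-x$, and

$$h=e'-qe=u'-(qu+tx).$$

Since $qu+tx\ge0$, we have $h^Tw\le0$. Since $Au'-b=y+Ae'$ and $u'-u=h-te$, we also have

$$2w=2y+A(e'+qe)+(A+2N)h-2tNe.$$

Multiplication by $h^T$ gives

$$0\ \ge\ 2y^T(e'-qe)+\|e'\|_A^2-q^2\|e\|_A^2+\big[\,h^TPh-2t\,h^TNe\,\big]. \tag{3.6}$$

On completing the square, the bracket becomes $\|h-tP^{-1}Ne\|_P^2-t^2e^TN^TP^{-1}Ne$, which by (3.5) is at least $-tq\|e\|_A^2$. As $q^2+tq=q$, (3.6) and (2.1) yield $E(u')\le qE(u)$.

Consequently $\|x^{(k)}-x\|_A^2\le q^kE(x^{(0)})\to0$. Then $r^{(k)}\to b-Ax=-y$ by (3.1), and $y^{(k)}\to y$ by (3.3). ∎

The relation to the earlier proofs can be read from (3.6). For $q=1$ it is the familiar descent inequality $E(u')+\|u'-u\|_P^2\le E(u)$, which is their first stage. For $q=0$ it is the comparison with the solution on which the second stage in (ii) rests. An intermediate $q$ carries both pieces of information, so the two estimates need not be derived and combined.

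## 4. DETERMINATION OF THE BEST CONTRACTION FACTOR

We now show that the shortened argument loses nothing in the constant. Let $M=A+N=D/\omega+U^T$. The iteration matrix of S.O.R. without constraints is

$$\mathcal L_\omega=M^{-1}N=I-M^{-1}A, \tag{4.1}$$

and $\|\mathcal L_\omega\|_A$ denotes its operator norm with respect to $\|\cdot\|_A$.

**Theorem 4.1**

Let $0<\omega<2$. The smallest $q\in[0,1)$ satisfying (3.5) is $\|\mathcal L_\omega\|_A^2$. Hence, for all $x^{(0)}\ge0$ and $k\ge0$,

$$E(x^{(k+1)})\le\|\mathcal L_\omega\|_A^2\,E(x^{(k)}). \tag{4.2}$$

If every component of $x$ is positive, no smaller constant has this property.

**Proof:** Write $X\succeq Y$ when $X-Y$ is positive semidefinite, and let $B=MP^{-1}M^T$, which is positive definite. From (3.4), $N=P-M^T$ and $M+M^T=P+A$. Therefore

$$N^TP^{-1}N=B-A,$$

$$A-\mathcal L_\omega^TA\mathcal L_\omega=AM^{-T}(M+M^T-A)M^{-1}A=AB^{-1}A.$$

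By the first identity, (3.5) means that $A\succeq tB$. By the second, $\|\mathcal L_\omega\|_A^2\le q$ means that $B^{-1}\succeq tA^{-1}$. These conditions are equivalent, because inversion reverses the order of positive definite matrices. This proves the first assertion. Inequality (4.2) follows, since the proof of Theorem 3.1 applies to every $q\in[0,1)$ satisfying (3.5).

If every $x_i$ is positive, then $y=0$ and $E(u)=\|u-x\|_A^2$. For $x^{(0)}$ near $x$, continuity shows that no component is replaced by zero during the first sweep, so that $x^{(1)}-x=\mathcal L_\omega(x^{(0)}-x)$. Taking $x^{(0)}-x$ to be a small nonzero vector at which the operator norm is attained gives equality in (4.2) for $k=0$. ∎

For $\omega=1$, the bound (4.2) and its sharpness were obtained for box constraints by Gladin and Ibodova [4, Theorem 2]. Park [11, Theorem 5.2] proves the corresponding bound for the block Gauss–Seidel method. He also gives a variational formula for the best factor which allows inexact local steps [11, Theorem 3.1], extending the identity of Xu and Zikatanov [12] for linear problems.

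Theorem 4.1 concerns the worst single sweep. The asymptotic rate of convergence, studied in [3, Section 4], may be better.

## ABSTRACT

Cryer proved that projected overrelaxation solves the linear complementarity problem with a symmetric positive definite matrix, for every nonnegative starting vector and every relaxation parameter in $(0,2)$. We give a self-contained proof which rests on one estimate, obtained by comparing each new iterate with a point between the preceding iterate and the solution. The usual second stage, an argument about limit points or a separate error bound, is not needed. The same estimate shows that the excess energy contracts by a factor no larger than the worst-case factor of unconstrained overrelaxation.
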